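# WHAT DOES A WALK MISS? MINIMAX LINK PREDICTION WITH WALK AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Walk averaging fits no parameters, yet it can learn an embedding with as few mistakes as any algorithm. Let the edges of an arbitrary $n$-node graph arrive in any order. We compare the walk with any unit input and context vectors, of any width and chosen in hindsight, whose squared similarities have bounded sum per node. Among edges of similarity at least $\gamma$, the walk misses at most
$$\Big(\frac1{1-\sqrt{1-\gamma^2}}+\varepsilon\Big)n .$$
At bounded average degree, neither its window nor its candidate lists grow with $n$. No predictor improves the constant by more than $1/2$. More strongly, the missed edges and their similarities can be copied into a random graph on which every predictor fails. Rooted PageRank is therefore exactly minimax at all but countably many margins. We also determine the required window up to a factor of two, and derive guarantees for AUC and probability loss. No random graph model, expansion, or homophily is assumed.

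## 1 INTRODUCTION

Random walks are among the oldest successful tools for link prediction (Liben-Nowell and Kleinberg, 2007). They also supply the training pairs that distinguish DeepWalk from LINE (Perozzi et al., 2014; Tang et al., 2015). Anonymous (2027) asks why they help, since they only reuse observed edges. That paper studies skip-gram with negative sampling (SGNS) in a population graphon, where one step is already optimal at unlimited width. It finds small gains at fixed width, and leaves sparse graphs and window selection open.

On an observed sparse graph, the comparison is different. The one-step prediction at unlimited width is the adjacency matrix, which gives every new edge probability zero. Generalization must come from restricting the embedding or from walking. We ask how much of the structure that an embedding could describe is found by the walk alone.

There is one evident obstacle: an embedding chosen in hindsight can describe noise. A random $D$-regular graph has local unit vectors whose similarity across nearly every edge approaches the Ramanujan value $2\sqrt{D-1}/D$. No algorithm can predict those edges. We show that, for embeddings in which a typical node resembles boundedly many others, noise of this kind is the only obstacle.

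### 1.1 OUR CONTRIBUTIONS

Theorem 1 bounds the number of high-similarity edges that the walk misses. The bound has an explicit constant and no logarithmic factor. It does not depend on the number of edges or on the embedding width. Theorem 2 is a converse for each input: whatever the walk misses can be turned into an input, with nearly the same similarities, that defeats every predictor. Corollary 1 concludes that walk averaging is minimax.

Theorem 3 accepts more mistakes in return for short lists. If a node resembles about $s$ others and the average degree is $\Delta$, a window of about $2\log s/\log\Delta$ suffices. Proposition 1 shows that about half this window is necessary. Corollaries 2 and 3 treat held-out ranking and probability loss.

### 1.2 RELATED WORK

Sarkar et al. (2010) justify path-based heuristics in a random latent-space model; Shi and Meyer (2026) give a recent theoretical study of such heuristics. Guarantees for walk embeddings and walk statistics largely concern block models (Davison et al., 2023; Zhang and Tang, 2024; Chin et al., 2025). Here the graph and its order are adversarial, and the comparator need not be homophilous.

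Online matrix prediction also competes with embeddings in hindsight. Matrix exponentiated updates give $O(n\log n/\gamma^2)$ mistakes at margin $\gamma$ (Hazan et al., 2012; Herbster et al., 2016); see also Gentile et al. (2013). Those learners label queried pairs and need no size condition, so the settings differ. To our knowledge, neither a sharp mistake constant nor minimax optimality of a walk score was known for adversarial link prediction.

Several proof ideas have earlier sources. For partitions, Theorem 1 is essentially the Moore bound (Alon et al., 2002) combined with the last-edge argument for greedy spanners (Althöfer et al., 1993). Our degree reweighting follows Hsieh et al. (2023), and our plain walks are the tree-like walks of Godsil (1981). The step from vectors to eigenvalues is a Schatten-norm form of the local-to-global argument of Barak et al. (2011). Fan and Montanari (2017) construct local vector solutions to semidefinite programs on random graphs. Lemma 3 localizes every embedding of bounded size on every bounded-degree graph of large girth.

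## 2 MODEL AND EVALUATION

We define the prediction task first and the comparator second.

**Definition 1 (Edge sequence).** An edge sequence lists the $m\ge1$ edges of a simple graph $G$ on $[n]$ in any order. Let $d_i$ be the final degrees, and put
$$\Delta=\frac{2m}{n},\qquad w_i=\frac{d_i+\Delta}{2\Delta}.$$
Thus $w_i\ge1/2$ and $\sum_iw_i=n$. On a regular graph, $w_i=1$.

**Definition 2 (Walk prediction).** Before each edge arrives, a *predictor* outputs a distribution $p(\cdot\mid i)$ on $[n]$ for every $i$. It may be randomized and computationally unbounded. For a lag distribution $\omega=(\omega_\ell)_{\ell\ge1}$, the *walk predictor* is
$$p(j\mid i)=\sum_{\ell\ge1}\omega_\ell P^\ell(i,j),\tag{1}$$
where $P$ is simple random walk on the earlier edges and isolated nodes stay put. Write $\underline\omega_T=\min_{2\le\ell\le T}\omega_\ell$, assumed positive whenever we divide by it.

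A uniform window $T$ has $\underline\omega_T=1/T$. Geometric weights give rooted PageRank without its lag-zero term. Multiplying (1) by the current degree of $i$ gives the native SGNS prediction at unlimited width (Qiu et al., 2018; Anonymous, 2027).

**Definition 3 (Mistakes).** An arriving edge $\{i,j\}$ is *$K$-missed* if $p(j\mid i)<w_j/K$ or $p(i\mid j)<w_i/K$.

If an edge is not missed, each endpoint is among the $2K$ most likely candidates of the other. The final degrees enter only the evaluation and the proofs.

**Definition 4 (Embedding and size).** An *embedding* is a matrix $H_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|,\|v_j\|\le1$, in any dimension. The *similarity* of $e=\{i,j\}$ is $H_e=(H_{ij}+H_{ji})/2$. The *size* of $H$ is
$$\frac1n\sum_{i,j}w_iw_jH_{ij}^2.\tag{2}$$

Size is the effective number of nodes that a typical node resembles. A partition into groups of weight at most $s$ gives size at most $s$ and similarity one within groups. Separate input and context vectors also allow one group to link to a different group. For SGNS factors $U,V$, the exponentiated score $\exp(U_i^\top V_j-\|U_i\|^2/2-\|V_j\|^2/2)$ is a Gaussian kernel, and hence an embedding.

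## 3 THE EDGES A WALK MISSES

### 3.1 A MISTAKE BOUND

For $0<\gamma<1$, let $\delta(\gamma)>2$ be the real degree whose Ramanujan value is $\gamma$:
$$\gamma=\frac{2\sqrt{\delta-1}}{\delta},\qquad\text{equivalently}\qquad \delta(\gamma)=\frac{2}{1-\sqrt{1-\gamma^2}}.\tag{3}$$

**Theorem 1 (Mistake bound).** *For $\gamma,\varepsilon\in(0,1)$ there is $C=C(\gamma,\varepsilon)$ with the following property. Take any edge sequence with $\Delta\ge2$ and any $s\ge1$. Put $T=\lceil C\log(s\Delta)\rceil$ and let $K\ge(C\Delta)^T/\underline\omega_T$. For every embedding $H$ of size at most $s$, the walk predictor satisfies*
$$\#\{e:\ e\text{ is }K\text{-missed},\ H_e\ge\gamma\}\le\Big(\frac{\delta(\gamma)}2+\varepsilon\Big)n.\tag{4}$$

For $\Delta<2$, (4) is immediate because $m<n$. The predictor does not know $H$, and the bound holds for all such embeddings at once. Edges of lower similarity are unrestricted. They may form most of the graph, and the walk still uses them.

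The reason is that missed edges form few short cycles, since the last edge of a cycle is predicted by the others. Their spectrum therefore resembles that of a tree. Too many edges of high similarity would force many eigenvalues beyond the range a tree permits. Appendix A makes this comparison with weights that lose no constant.

### 3.2 NO PREDICTOR DOES BETTER

An *order-$M$ lift* of a graph replaces each node by $M$ copies. It replaces each edge by a perfect matching between the copies of its endpoints. In a random lift, these matchings are independent and uniform.

**Theorem 2 (Missed edges are noise).** *For every $\varepsilon>0$ and $s,\Delta_0\ge1$, there are $T,K_0,s'$ with the following property. Take any edge sequence with $\Delta\le\Delta_0$ and any embedding $H$ of size at most $s$. Let $B$ be the set of edges $K$-missed by the walk, where $K\ge K_0/\underline\omega_T$. There are $B'\subseteq B$ and numbers $(h_e)_{e\in B'}$ with*
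$$\sum_{e\in B\setminus B'}|H_e|+\sum_{e\in B'}|H_e-h_e|\le\varepsilon n\tag{5}$$
*such that:*

1. *Every lift of $([n],B')$ has an embedding that gives similarity $h_e$ to every copy of $e$ and has at most $s'$ nonzero entries per row.*
2. *The edges of a random order-$M$ lift can be revealed so that, for every predictor and every $K'$, the expected fraction not $K'$-missed is at most $2K'(1+\log M)/M$.*

Part 2 is elementary. The content is that the same similarities survive in the lift, with $s'$ independent of $n$ and $M$. Simply giving all copies of a node its original vectors would multiply the size by $M$.

To state the consequence, define the worst-case mistakes per node of a predictor $\mathcal A$ by
$$\mu_{\mathcal A}(\gamma)=\sup_{s,\Delta_0}\ \inf_K\ \limsup_{n\to\infty}\ \sup\ \frac1n\,\mathbb E\,\#\{e:\ e\text{ is }K\text{-missed},\ H_e\ge\gamma\}.$$
The inner supremum is over edge sequences on $[n]$ with $\Delta\le\Delta_0$ and embeddings of size at most $s$.

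**Corollary 1 (Minimax optimality).** *Let $\mu_\omega$ refer to a walk predictor with all $\omega_\ell>0$. For every predictor $\mathcal A$ and all $0<\gamma'<\gamma<1$,*
$$\mu_\omega(\gamma)\le\mu_{\mathcal A}(\gamma'),\qquad \mu_\omega(\gamma)\le\frac{\delta(\gamma)}2,\qquad \mu_{\mathcal A}(\gamma)\ge\frac{\lceil\delta(\gamma)\rceil-1}2.\tag{6}$$

The function $\inf_{\mathcal A}\mu_{\mathcal A}$ is monotone. The first inequality therefore shows that the walk attains it at all but countably many margins. The two explicit bounds differ by at most $1/2$, and they meet as $\delta(\gamma)$ decreases to any integer. At margin $1/2$, for example, the walk makes fewer than $7.5$ mistakes per node, and no predictor can guarantee fewer than $7$. Appendix B gives the proofs.

## 4 FROM MISTAKES TO RANKING AND RISK

### 4.1 CHOOSING THE WINDOW

Reaching the optimal constant uses long lists. A small fraction of additional mistakes makes them much shorter.

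**Theorem 3 (Short lists).** *Let $s\ge1$ and $0<\theta\le1$. Take any edge sequence with $\theta^2\Delta>4$, and let*
$$T=2\left\lceil\frac{\log(2s)}{\log(\theta^2\Delta/4)}\right\rceil,\qquad K\ge\frac{s\,(8/\theta)^{T}}{\underline\omega_T}.\tag{7}$$
*For every embedding $H$ of size at most $s$ and every set $B$ of edges $K$-missed by the walk, $\sum_{e\in B}H_e\le\theta m$.*

Thus the missed edges of similarity at least $\gamma$ are at most a fraction $\theta/\gamma$ of all edges. Let $\Delta\to\infty$, with $s\ge\Delta$ and $\theta=\Delta^{-o(1)}$. Then $K=s^{1+o(1)}$ suffices for the uniform window (7), and for PageRank with any fixed restart probability.

**Proposition 1 (Necessary window and list length).** *Let $2\le a\le h$ and $T\ge1$ be integers, and put $s=16a^T$. For every lag distribution and arbitrarily large $n$, there are an edge sequence with $2h\le\Delta\le3h$ and an embedding of size at most $s$ with the following property. At least a fraction $a/(5h)$ of the edges have similarity one and, in both orientations, walk probability*
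$$p(j\mid i)\le\frac{16}s\Big(\frac ah\Big)^T\sum_{\ell>T}\omega_\ell+\frac3n.\tag{8}$$

Fix $a/h<1$ and let $\Delta$ grow. A window of $\log(s/16)/\log a$ then does essentially no better than guessing on a constant fraction of the edges. So (7) is within a factor $2+o(1)$ of the necessary window, apart from rounding. Whatever the lag distribution, those edges also require $K$ of order at least $(s/16)^{1+\log(h/a)/\log a}$. The excess exponent of order $1/\log\Delta$ in (7) cannot be removed.

### 4.2 RANKING AND PROBABILITY LOSS

For ranking, train on a uniformly random set of $t$ edges, where $1\le t<m$. Let $d_i^{\rm tr}$ be the training degrees and $\Delta_{\rm tr}=2t/n$. Score pairs by the symmetric native prediction $d_i^{\rm tr}p(j\mid i)$. AUC compares a uniform held-out edge with a uniform nonedge of $G$, which we assume is not complete.

**Corollary 2 (Held-out ranking).** *Under the conditions of Theorem 1, let $\xi$ be the fraction of edges with $H_e<\gamma$. Then*
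$$\mathbb E\,\mathrm{AUC}\ge1-\xi-\frac{\delta(\gamma)+2\varepsilon}{\Delta_{\rm tr}}-\frac{Kn}{\binom n2-m}.\tag{9}$$

The one-step prediction has AUC exactly $1/2$. Walking can therefore move the same decoder from chance to nearly perfect ranking.

For probability loss, let $\mathrm{NLL}(p)$ average $-\log p(j\mid i)$ over both orientations of all arriving edges. An *$r$-sparse mixture* is a fixed prediction
$$q(j\mid i)=\sum_z\pi_i(z)\,\phi_z(j),$$
where each $\pi_i$ and each $\phi_z$ is a probability distribution. Each $\pi_i$ has at most $r$ components, and each node lies in the support of at most $r$ of the $\phi_z$. The number of components is unrestricted. The class includes overlapping communities, disassortative groups, hierarchies of depth $r$, and arbitrary degree corrections.

**Corollary 3 (Probability loss).** *Let $\omega_\ell=2^{-\ell}$ and $\bar p(j\mid i)=\frac12p(j\mid i)+\frac{w_j}{2n}$. There is an absolute constant $C$ such that every edge sequence with $\Delta\ge3$ and every $r$-sparse mixture $q$ satisfy*
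$$\mathrm{NLL}(\bar p)\le\mathrm{NLL}(q)+C\,\frac{\log(2r\log\Delta)}{\log\Delta}\,\log n.\tag{10}$$

Uniform guessing has loss $\log n$. When $\Delta\to\infty$ and $r=\Delta^{o(1)}$, the walk is within $o(\log n)$ of the best mixture in hindsight. Here, and only here, the predictor is given the final degrees, for use in its fallback term. Appendix C proves Proposition 1 and both corollaries.

## 5 SCOPE

The guarantees are informative when $K$ is much smaller than $n$. They do not cover a few communities of linear size, which is the natural regime of fixed-width graphon theory. An embedding can also rank well while having large size in the sense of (2). We analyze the walk prediction itself, not its fixed-width SGNS fit.

**Limitations and conclusion.** Optimality refers to the number of mistakes when list lengths do not grow with $n$. The lengths in Theorems 1 and 2 are not claimed to be practical. For general $\gamma$, the walk attains the minimax value outside a countable set, but we compute that value only to within $1/2$. The factor of two in the window also remains open. Within this scope, the walk finds everything that an embedding of bounded size guarantees to be predictable.

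## AI USE STATEMENT

This paper and its proofs were written by an AI system. They have not been machine-checked or independently refereed.

## A FROM SIMILARITY TO CYCLES

We prove Theorems 1 and 3 from one inequality. Matrix norms $\|\cdot\|_p$ are Schatten norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

### A.1 CLOSED WALKS

**Lemma 1 (Trace and cycles).** *Let $B$ be a simple graph on $[n]$ with adjacency matrix $A$ and degrees $b_i$. Let $a>0$, and let $\Gamma$ be diagonal with $\Gamma_i\ge b_i+a$. Put*
$$N=\Gamma^{-1/2}A\Gamma^{-1/2},\qquad\tau=(1+a)^{-1/2},\qquad g=1+1/a.$$
*For every integer $k\ge1$,*
$$\operatorname{tr}N^{2k}\le n\tau^{2k}+8k^2g^{2k}\sum_{Z}\prod_{v\in Z}\Gamma_v^{-1},\tag{11}$$
*where $Z$ ranges over the cycles of $B$ of length at most $2k$.*

*Proof.* The matrix $Q=\Gamma^{-1}A$ is substochastic and similar to $N$. Weight a walk by the product of its entries of $Q$. The trace is the total weight of closed walks of length $2k$.

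Follow a walk with a stack that initially contains its starting vertex. A step to the vertex just below the top pops the stack. A step to a vertex outside the stack pushes that vertex. Any other step is *closing*. Call a walk *plain* if it has no closing step. Its *height* is the stack length minus one.

**Plain walks.** Multiply the weight of a plain walk by $\tau^{\text{height}}$. At a vertex $v$ of positive height, there is one pop and there are at most $b_v-1$ pushes. Summing over plain extensions multiplies this quantity by at most
$$\frac{\tau^{-1}+(b_v-1)\tau}{\Gamma_v}=\tau\,\frac{b_v+a}{\Gamma_v}\le\tau.$$
At height zero the factor is at most $b_v\tau/\Gamma_v\le\tau$.

Stack entries are distinct, so a closed plain walk ends at height zero and has even length. Those of length $2j$ at a given vertex therefore weigh at most $\tau^{2j}$. This gives the first term of (11). Over all lengths, including zero, they weigh at most $(1-\tau^2)^{-1}=g$.

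**Other walks.** Suppose the first closing step reaches $y$ at time $\beta$. Let $\alpha<\beta$ be the last earlier visit to $y$. Then $y$ is on top at time $\alpha$ and stays in the stack until time $\beta$. Just before the closing step, the stack from $y$ upward is $y,z_1,\dots,z_{\ell-1}$, with $3\le\ell\le2k$. These vertices form a cycle $Z$.

Cut the segment from $\alpha$ to $\beta$ at the pushes that created these entries. It consists of a step to $z_1$, a closed walk at $z_1$, a step to $z_2$, and so on, ending with the step to $y$. The closed walk at $z_j$ never pops $z_j$, so it is plain when started with a fresh stack. All segments with the same rooted, oriented cycle therefore weigh at most $g^{\ell-1}\prod_{v\in Z}\Gamma_v^{-1}$ in total.

Given the segment and $\alpha$, the possible remainders of the walk weigh at most
$$\sum_xQ^\alpha(x,y)\,Q^{2k-\beta}(y,x)=Q^{2k-\beta+\alpha}(y,y)\le1.$$
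There are at most $2k$ values of $\alpha$, and at most $4k$ choices of root and orientation for $Z$. This proves (11). □

### A.2 COMPARING AN EMBEDDING WITH THE MISSED EDGES

Fix $T$ and $K$. For $e=\{i,j\}$, define
$$\kappa(e)=\sum_{\text{paths}}\ \prod_{v\in\text{path}}(d_v+\Delta)^{-1}.$$
The sum is over simple paths from $i$ to $j$ that have between $2$ and $T$ edges, all arriving before $e$. The product includes both endpoints. Current degrees are at most final degrees, so
$$p(j\mid i)\ge\underline\omega_T(d_j+\Delta)\kappa(e)=2\Delta\,\underline\omega_T\,w_j\,\kappa(e).$$
Call $e$ *unsupported* if $\kappa(e)<1/(2\Delta\underline\omega_TK)$. Every $K$-missed edge is unsupported. We prove both theorems for this larger set.

**Lemma 2 (Similarity of unsupported edges).** *Let $B$ be a set of unsupported edges, and let $2k\le T$. Take $a,\Gamma,\tau,g$ as in Lemma 1. Suppose $c_1w_i\le\Gamma_i\le c_2w_i$, where $0<c_1\le2\Delta$. If $H$ has size at most $s$, then*
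$$\left|\frac{2\sum_{e\in B}H_e}{\operatorname{tr}\Gamma}\right|^{2k}\le\Big(\frac{c_2}{c_1}\Big)^2s\left\{\tau^{2k}+\frac{2k^2}{\underline\omega_TK}\Big(\frac{2\Delta g}{c_1}\Big)^{2k}\right\}.\tag{12}$$

*Proof.* Put $\widehat H=\Gamma^{1/2}H\Gamma^{1/2}$, so that $\langle N,\widehat H\rangle=2\sum_{e\in B}H_e$. Writing $H=UV^\top$ gives
$$\|\widehat H\|_1\le\|\Gamma^{1/2}U\|_2\|\Gamma^{1/2}V\|_2\le\operatorname{tr}\Gamma,\qquad\|\widehat H\|_2^2\le c_2^2sn.$$
Hölder's inequality for Schatten norms, followed by interpolation, gives
$$|\langle N,\widehat H\rangle|\le\|N\|_{2k}\,\|\widehat H\|_1^{1-1/k}\,\|\widehat H\|_2^{1/k}.$$
Since $\operatorname{tr}\Gamma\ge c_1n$, the left side of (12) is at most $(c_2/c_1)^2s\operatorname{tr}(N^{2k})/n$.

Next, $\Gamma_v^{-1}\le(2\Delta/c_1)(d_v+\Delta)^{-1}$. Assign each cycle of length at most $2k$ to its last edge. Its other edges form a path counted by $\kappa$, so
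$$\sum_Z\prod_{v\in Z}(d_v+\Delta)^{-1}\le\sum_{e\in B}\kappa(e)\le\frac{m}{2\Delta\underline\omega_TK}=\frac{n}{4\underline\omega_TK}.$$
Substitution in (11) proves (12). □

### A.3 PROOF OF THEOREM 1

Let $B$ be the set of unsupported edges with $H_e\ge\gamma$. Write $\delta=\delta(\gamma)$ and $x=2|B|/n$. Suppose that $x\ge\delta+2\varepsilon$. Choose
$$a=\delta-2,\qquad c_1=a\varepsilon/\delta,\qquad\Gamma_i=b_i+a+c_1w_i.$$
We have $a<x\le\Delta$ and $c_1<1$, so we may take $c_2=3\Delta$.

By (3), $\gamma=\tau(1+a/\delta)$. Also $\operatorname{tr}\Gamma=(x+a+c_1)n$. Therefore
$$\frac{2\sum_{e\in B}H_e}{\operatorname{tr}\Gamma}\ge\frac{\gamma}{1+(a+c_1)/x}\ge\lambda\tau,\qquad\text{where}\quad\lambda=\frac{1+\frac a\delta}{1+\frac a\delta\cdot\frac{\delta+\varepsilon}{\delta+2\varepsilon}}>1.$$
The numbers $\lambda,\tau,g,c_1$ depend only on $\gamma$ and $\varepsilon$.

Let $k$ be the least integer with $\lambda^{2k}>2(3\Delta/c_1)^2s$. For large enough $C(\gamma,\varepsilon)$, we have $2k\le T$ and
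$$\underline\omega_TK\ge(C\Delta)^T\ge2k^2\Big(\frac{2\Delta g}{c_1\tau}\Big)^{2k}.$$
Then (12) gives $\lambda^{2k}\le2(3\Delta/c_1)^2s$, a contradiction. □

### A.4 PROOF OF THEOREM 3

Take $k=T/2$, $a=\Delta$, and $\Gamma_i=d_i+\Delta$. Then $c_1=c_2=2\Delta$, $\operatorname{tr}\Gamma=4m$, and $g\le2$. Lemma 2 gives
$$\left|\frac{\sum_{e\in B}H_e}{2m}\right|^{2k}\le s\Delta^{-k}+\frac{2k^24^k\,s}{\underline\omega_TK}.$$
The choice of $T$ bounds the first term by $\frac12(\theta/2)^{2k}$. The choice of $K$ and the inequality $4k^2\le4^k$ give the same bound for the second. □

## B COPYING THE MISTAKES INTO NOISE

### B.1 LOCALIZING AN EMBEDDING

An embedding may relate nodes that are far apart in the graph. We replace it by one that depends only on bounded neighborhoods.

**Lemma 3 (Localization).** *For $D\ge1$ and $\sigma,\varepsilon>0$, there is an integer $R\ge1$ with the following property. Let $B'$ be a graph on $[n]$ with maximum degree at most $D$ and girth greater than $2R+1$. Let $H$ be an embedding with $\sum_{ij}H_{ij}^2\le\sigma n$. There is $h\in\mathbb R^{B'}$ with $\sum_e|H_e-h_e|\le\varepsilon n$ such that every lift of $B'$ has an embedding with similarity $h_e$ on each copy of $e$, and with zero entries at distances greater than $2R$.*

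*Proof.* Assume $\varepsilon\le1$ and put $\eta=\varepsilon/(2D+2)$. Let $\mathcal K$ be the set of vectors $h$ with the stated lifting property. It contains zero. It is convex, by taking weighted direct sums of embeddings.

By separation, the $\ell^1$ distance from $(H_e)$ to $\mathcal K$ equals
$$\sup_{y\in[-1,1]^{B'}}\Big\{y\cdot H-\sup_{h\in\mathcal K}y\cdot h\Big\},\qquad y\cdot H=\sum_ey_eH_e.$$
It suffices to bound each term by $\varepsilon n/2$, with $R$ independent of $y$.

**A regularized dual problem.** Let $Y$ be the symmetric adjacency matrix with edge weights $y_e$, and put
$$\mathbf Y=\begin{pmatrix}0&Y\\Y&0\end{pmatrix}.$$
Both matrices have operator norm at most $D$. For a constant $L$ chosen below, minimize
$$\operatorname{tr}\Lambda+\tfrac L2\operatorname{tr}(\mathbf Y-\Lambda)_+^2$$
over nonnegative diagonal $\Lambda$, where $(\cdot)_+$ is the spectral positive part. The objective is coercive and continuously differentiable.

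At a minimizer, set $X=L(\mathbf Y-\Lambda)_+$. The partial derivative in $\Lambda_x$ is $1-X_{xx}$. Hence $X_{xx}\le1$, with equality when $\Lambda_x>0$. So $X$ is a Gram matrix of vectors in the unit ball, and its upper right block $H^X$ is an embedding.

The matrix $X(\mathbf Y-\Lambda)=X^2/L$ has nonnegative diagonal. Consequently,
$$\Lambda_x\le(X\mathbf Y)_{xx}\le D,\qquad\operatorname{tr}\Lambda\le\langle X,\mathbf Y\rangle=4\,y\cdot H^X.\tag{13}$$

**Comparison with $H$.** Since $\operatorname{tr}X\le2n$, at most $2n/(L\eta)$ eigenvalues of $\mathbf Y-\Lambda$ exceed $\eta$. Write $\Lambda+\eta I=\operatorname{diag}(\Gamma_1,\Gamma_2)$, and put
$$\widehat Y=\Gamma_1^{-1/2}Y\Gamma_2^{-1/2},\qquad\widehat H=\Gamma_1^{1/2}H\Gamma_2^{1/2}.$$
By Sylvester's law of inertia, at most $2n/(L\eta)$ singular values of $\widehat Y$ exceed one. None exceeds $D/\eta$. As in Lemma 2,
$$\|\widehat H\|_1\le\sqrt{\operatorname{tr}\Gamma_1\operatorname{tr}\Gamma_2}\le\tfrac12\operatorname{tr}\Lambda+\eta n,\qquad\|\widehat H\|_2\le(D+1)\sqrt{\sigma n}.$$
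Splitting the singular values of $\widehat Y$ at one gives
$$2\,y\cdot H=\langle\widehat Y,\widehat H\rangle\le\tfrac12\operatorname{tr}\Lambda+\eta n+\frac{D(D+1)}\eta\sqrt{\frac{2\sigma}{L\eta}}\;n.$$
Choose $L=L(D,\sigma,\eta)$ so that the last term is at most $\eta n$. By (13), $y\cdot H\le y\cdot H^X+\eta n$.

**Passing to lifts.** The spectrum of $\mathbf Y-\Lambda$ lies in $[-2D,D]$. By the Weierstrass theorem, some real polynomial $f$ satisfies $|f(z)^2-Lz_+|\le\eta$ on that interval. Let $R\ge1$ bound its degree. This number depends only on $D,\sigma,\varepsilon$. Put
$$X'=\frac{f(\mathbf Y-\Lambda)^2}{1+\eta}.$$
This matrix is positive semidefinite and has diagonal at most one. It differs from $X$ by at most $2\eta$ in each entry.

On any lift, copy the entries of $Y$ and $\Lambda$ and use the same formula. The result is positive semidefinite and vanishes beyond distance $2R$. A diagonal or edge entry is a sum over walks of at most $2R$ steps, with pauses contributed by $\Lambda$.

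In $B'$, such a walk together with its closing edge, if any, is a closed walk shorter than the girth. Its edges form a tree, so it stays closed in every lift. The diagonal and edge entries therefore agree with those of $X'$.

Thus the edge similarities $h$ of the upper right block of $X'$ belong to $\mathcal K$. Since $|B'|\le Dn/2$,
$$y\cdot H-y\cdot h\le\eta n+2\eta|B'|\le\varepsilon n/2.\qquad\square$$

### B.2 PROOF OF THEOREM 2

**Removing large degrees.** Put $\bar w=\max\{1,2\Delta_0s/\varepsilon^2\}$ and $D=2\Delta_0\bar w$. Let $B'$ consist of the edges of $B$ whose endpoints both have $w\le\bar w$. These endpoints have degree at most $D$ in $G$.

Every other edge of $B$ has $w_iw_j\ge\bar w/2$. By (2), $\sum_{B\setminus B'}H_e^2\le sn/\bar w$. Cauchy–Schwarz then gives
$$\sum_{e\in B\setminus B'}|H_e|\le\sqrt{msn/\bar w}\le\varepsilon n/2.$$

**Girth.** Take $R$ from Lemma 3 with $\sigma=4s$ and accuracy $\varepsilon/2$. This $\sigma$ is valid because $w_i\ge1/2$. Set
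$$T=2R,\qquad K_0=\bar wD^T,\qquad s'=(D+1)^{2R}.$$
Suppose $B'$ had a cycle of length at most $T+1$. Its last edge would receive probability at least $\underline\omega_TD^{-T}\ge\bar w/K$ in both orientations, and would not be missed. So $B'$ has girth greater than $2R+1$. Lemma 3 now gives (5) and part 1.

**Unpredictability.** Reveal one matching at a time. For the matching over $\{i,j\}$, reveal the partners of the copies of $i$ in a fixed order. When $c$ copies remain, the next partner is uniform among $c$ vertices, conditionally on the past. At most $2K'$ vertices can have predicted probability at least $1/(2K')$. The expected number of edges of this matching that are not missed is thus at most
$$\sum_{c=1}^M\frac{2K'}c\le2K'(1+\log M).\qquad\square$$

### B.3 PROOF OF COROLLARY 1

Fix $s,\Delta_0,\varepsilon$, and choose $K$ as in Theorem 2. Suppose that on some input the walk $K$-misses $xn$ edges with $H_e\ge\gamma$. By (5), at least $\{x-\varepsilon/(\gamma-\gamma')\}n$ edges of $B'$ have $h_e\ge\gamma'$.

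If this number is positive, take random lifts of $B'$. Their average degree and embedding size are bounded independently of $M$. Let $M\to\infty$. Part 2, averaged over the lift, gives
$$\mu_{\mathcal A}(\gamma')\ge x-\frac{\varepsilon}{\gamma-\gamma'}.$$
Take the supremum over inputs, let $\varepsilon\downarrow0$, and take the supremum over $s,\Delta_0$. This proves the first inequality in (6). The second is Theorem 1.

For the third, put $D=\lceil\delta(\gamma)\rceil-1\ge2$, so that $2\sqrt{D-1}/D>\gamma$. There are $D$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). Take one of girth greater than $2R+2$. Its lifts have girth at least as large.

On each lift, use the vectors behind the Alon–Boppana bound (Nilli, 1991). Let $u_i=v_i$ be the unit vector proportional to $(D-1)^{-\operatorname{dist}(i,\cdot)/2}$ on the ball of radius $R$ about $i$, and zero elsewhere. Every edge has similarity
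$$\frac{2R/\sqrt{D-1}}{1+RD/(D-1)},$$
which exceeds $\gamma$ for large $R$. The size is at most $(D+1)^{2R}$. The unpredictability argument of Section B.2 applies to any base graph, and gives $\mu_{\mathcal A}(\gamma)\ge D/2$. □

## C WINDOWS, RANKING, AND PROBABILITY LOSS

### C.1 PROOF OF PROPOSITION 1

Take $n_0$ ordinary vertices, divided into groups of size $s$, and $h$ hubs. First reveal all edges between hubs and ordinary vertices. We will then add $as/4$ edges inside each group, keeping internal degrees at most $a$.

As $n_0\to\infty$, the final average degree tends to $2h+a/2$. For large $n_0$, ordinary vertices therefore have $w_i\le1$. Give them their group indicators as vectors, and give the hubs zero vectors. This embedding has size at most $s$. The internal edges have similarity one and form a fraction $a/(4h+a)\ge a/(5h)$ of all edges.

**Walks through a hub.** One step after its first hub, the walk is uniform on the ordinary vertices. The maximum ratio of probability to current degree is then at most $1/(n_0h)$. Later steps do not increase this ratio. Such walks contribute at most $2/n_0\le3/n$ to the probability of any ordinary vertex.

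**Choosing the next edge.** While a group has fewer than $as/4$ edges, more than $s/2$ of its vertices have internal degree below $a$. Among their ordered pairs, at most $2sa^T=s^2/8$ are within internal distance $T$. More than $s^2/8$ ordered pairs remain, and this set is symmetric.

A walk joining a remaining pair without visiting a hub has more than $T$ steps. From each starting vertex, all such walks have total probability at most
$$\chi=(a/h)^T\sum_{\ell>T}\omega_\ell.$$
By averaging, some remaining pair receives at most $2s\chi/(s^2/8)=16\chi/s$ from its two orientations together. Add that edge. It satisfies (8). □

### C.2 PROOF OF COROLLARY 2

We convert a sequential bound into a sampling bound, in the spirit of Karger et al. (1995). Order the edges uniformly at random. Let $\rho_j$ be the probability that edge $j+1$ has $H_e\ge\gamma$ and is unsupported by the first $j$ edges.

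The score $\kappa$ can only increase when earlier edges are added. By exchangeability, $\rho_j$ is nonincreasing. Section A.3 bounds $\sum_j\rho_j$ by $(\delta(\gamma)/2+\varepsilon)n$. Hence $\rho_t\le(\delta(\gamma)+2\varepsilon)/\Delta_{\rm tr}$.

The test edge is supported with probability at least $1-\xi-\rho_t$. In that case,
$$d_i^{\rm tr}p(j\mid i)\ge\underline\omega_T(d_i+\Delta)(d_j+\Delta)\kappa(e)\ge\frac{\Delta}{2K}.$$
The scores of all unordered pairs sum to at most $t\le m$. At most $2Km/\Delta=Kn$ pairs can therefore reach this level. A union bound proves (9). □

### C.3 PROOF OF COROLLARY 3

Draw a uniform oriented edge $(i,j)$, and put
$$L_p=\log\frac{w_j}{\bar p(j\mid i)},\qquad L_q=\log\frac{w_j}{q(j\mid i)}.$$
The loss difference is $\mathbb EL_p-\mathbb EL_q$. Also $L_p\le\log(2n)$ and $L_q\ge-\log2$. If $2r\log\Delta>\Delta^{1/4}$, these two bounds already give (10). Otherwise set $\theta=1/(r\log\Delta)$, so that $\theta^2\Delta/4\ge\sqrt\Delta$.

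Fix $0\le x\le\log n$ and put $s=e^x$. Define
$$u_i(z)=r^{-1/2}\,\mathbf 1\{\pi_i(z)>0\},\qquad v_j(z)=r^{-1/2}\,\mathbf 1\{\phi_z(j)\ge w_j/s\}.$$
These vectors lie in the unit ball. For each $z$, the nodes with $v_j(z)>0$ have total weight at most $s$. Thus
$$\sum_jw_jH_{ij}^2\le\sum_jw_jH_{ij}\le s,$$
and the size is at most $s$.

If $L_q\le x$, some component in the support of $\pi_i$ has $\phi_z(j)\ge w_j/s$. Then $H_e\ge1/(2r)$. Apply Theorem 3 with $K=s(16/\theta)^T$, noting that $T\le6\log(2n)/\log\Delta$. At most $2r\theta m$ edges of this similarity are missed. An edge that is not missed has $L_p\le\log(2K)\le x+\beta$, where
$$\beta=\log2+\frac{6\log(16/\theta)\log(2n)}{\log\Delta}.$$
Therefore
$$\Pr(L_p>x+\beta)\le\Pr(L_q>x)+2r\theta.$$
The left side vanishes for $x\ge\log n$. Integrating over $x$ gives
$$\mathbb EL_p\le\beta+\mathbb EL_q+\log2+\frac{2\log n}{\log\Delta},$$
which proves (10). □
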